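# A Short Convergence Proof for Federated Residual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Agarwal and Langford proved last-iterate convergence rates for FEDRESSGD and FEDRESAVG, two algorithms that train a shared model together with personalized local models. We derive both theorems from one short estimate. It treats a whole communication round as a single gradient step and controls the errors through one number, the largest root-mean-square displacement within the round. For FEDRESSGD, the proof also removes the bounded-gradient assumption and one term of the bound. For FEDRESAVG, it needs no analysis of variance reduction and applies with or without control variates.

## 1 Introduction

Personalized federated learning lets clients with different data distributions share part of a model and keep the rest local. In the Federated Residual Learning framework of Wei, Agarwal and Langford [11], a round has two phases. The clients first train their local parameters against a frozen global parameter, and then compute an update of the global parameter.

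The main theorem of [11] (Theorem 1 there) bounds the last-iterate error of FEDRESSGD. Its proof establishes a separate descent inequality for each phase. It then uses a uniform gradient bound to move all gradients back to the start of the round, and solves a quadratic recursion by induction. The companion theorem for FEDRESAVG also needs a six-term decomposition of the client drift and a potential function linking consecutive rounds.

Our goal is to prove both theorems with less. With the step sizes of [11], *every mini-batch of a round moves the joint parameter with the same weight*, whichever client or phase it belongs to. The two phases therefore form a single sum. Let $m$ be the largest root-mean-square displacement during the round. The triangle inequality gives

$$m\le \text{step size}\times(\text{gradient}+\text{noise})+m/2 .$$

This one bound controls both the bias and the second-order term in the smoothness inequality.

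The paper makes three contributions: 1) one descent lemma covering both phases of both algorithms, with no recursion over local steps, 2) a proof of the FEDRESSGD theorem with explicit constants and without bounded gradients, and 3) a deduction of the FEDRESAVG theorem from one further use of the triangle inequality. The proofs are self-contained.

**Related work.** The closest later analyses are the following.

- Pillutla et al. [9] study the alternating scheme without control variates, for nonconvex losses and with client sampling. They bound gradient norms under a gradient-diversity assumption. Their leading term lacks the speedup in clients and local steps that is required here.
- Chen et al. [3] prove sharper gradient-norm bounds for simultaneous updates, without bounded gradients. Like us, they apply smoothness to a whole round. They then estimate the first- and second-order terms of each block separately, and bound the drift by unrolling a recursion over local steps, as in [6]. One inequality for $m$ replaces these steps here, though we do not treat client sampling.
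- Hanzely et al. [4] analyze other algorithms for the same objective. Xu and Yin [12] analyze block stochastic gradient methods that take one step per block.

The tools we combine are known. Viewing a cycle of updates as a gradient step with errors is classical [2]; see [1] for descent with biased gradients. Bounding a drift by a fraction of itself appears in the analysis of random reshuffling [8]. Bounding client drift by gradient size is standard for local SGD [10]. The weights $2/(r+1)$ in Lemma 2 are familiar from [5, 7]. The plan of passing from a descent inequality to function values is that of [11].

## 2 Problem Setting and Comparison

There are $N$ clients. Write $z=(w,\theta_1,\dots,\theta_N)$ for the global parameter together with all local parameters. The objective is

$$F(z)=\frac1N\sum_{i=1}^N L_i(w,\theta_i),$$

and $z^*$ is a minimizer. Client $i$ draws independent mini-batch losses $\ell\sim\mathcal P_i$ with $\mathbb E[\nabla\ell]=\nabla L_i$.

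**Notations and assumptions.** Norms are Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. Round $r$ starts from $z^r$, and $z^1$ is deterministic. Put

$$\Delta^{(r)}=\mathbb E[F(z^r)]-F(z^*),\qquad a_r=\|\nabla F(z^r)\|_{L^2}.$$

The following assumptions are those of [11]. Each is made for all clients and all parameter values.

**Assumption 1.** *$L_i$ is convex, and $\|\nabla L_i(w,\theta)-\nabla L_i(w',\theta')\|\le\gamma(\|w-w'\|+\|\theta-\theta'\|)$.*

**Assumption 2.** *$\|\nabla L_i(w,\theta)\|\le G$.*

**Assumption 3.** *$\mathbb E_{\ell\sim\mathcal P_i}\|\nabla\ell(w,\theta)-\nabla L_i(w,\theta)\|^2\le\sigma^2$.*

By Assumption 1, each $\nabla L_i$ is $2\gamma$-Lipschitz. Averaging the resulting quadratic upper bounds over $i$ gives

$$F(z+u)\le F(z)+\langle\nabla F(z),u\rangle+\gamma\|u\|^2. \tag{1}$$

**Comparison with the original statements.** For $R$ rounds with $K$ local steps each, Theorem 1 of [11] states that FEDRESSGD with a suitable step size achieves

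$$\Delta^{(R+1)}=\mathcal O\left(\Big(\frac{D^4\gamma\sigma^2}{NKR}\Big)^{1/3}+\sqrt{\frac{D^2\gamma G}{NR}}+\frac{D^2\gamma}{R}\right). \tag{2}$$

When $F$ is $\beta$-strongly convex, it states that

$$\Delta^{(R+1)}=\widetilde{\mathcal O}\left(\frac{\gamma\sigma^2}{\beta^2NKR}\right). \tag{3}$$

Theorem 2 of [11] gives the same leading terms for FEDRESAVG. We keep two conventions of these statements.

First, [11] writes $D=\sup_r\|z^r-z^*\|$ and uses it as a deterministic bound that stays fixed while the step size is tuned. We use $D$ in the same way, but require only the weaker condition

$$\|z^r-z^*\|_{L^2}\le D\qquad(r\le R+1).$$

Second, (3) omits terms that decay faster in $R$. Some such term is necessary, because the algorithm need not reach $z^*$ in finitely many rounds when $\sigma=0$. We display these terms explicitly.

## 3 Algorithms

Both algorithms of [11] have the following form, with a fresh mini-batch $\ell$ for every gradient.

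> **Round $r$** (parameters $\eta,\lambda,\alpha,K$)
>
> *Step 1.* Each client $i$ repeats $\theta_i\leftarrow\theta_i-\lambda\nabla_\theta\ell(w^r,\theta_i)$ a total of $K$ times.
>
> *Step 2.* With its new $\theta_i$, each client computes $g_i^{(k)}=\nabla_w\ell(w_i^{(k)},\theta_i)$ for $k=1,\dots,K$. The server sets
> $$w^{r+1}=w^r-\frac{\alpha\eta}{N}\sum_{i=1}^N\sum_{k=1}^K g_i^{(k)}. \tag{4}$$

They differ in $\alpha$ and in the query points $w_i^{(k)}$, which are determined by earlier mini-batches. Both analyses in [11] take $\lambda=\alpha\eta/N$, and so do we. The effective step size of a round is

$$h=\alpha\eta K=\lambda NK.$$

In the step-size choices below, a fraction with denominator zero is read as $+\infty$.

### 3.1 FEDRESSGD

Here $\alpha=1$ and $w_i^{(k)}=w^r$ for all $k$. The $K$ mini-batches of Step 2 together form the large batch of [11].

**Theorem 1.** *Under Assumptions 1 and 3, FEDRESSGD with $\eta=h/K$ and $\lambda=\eta/N$ satisfies the following.*

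*(a) If $h=\min\big\{\frac1{96\gamma},\big(\frac{D^2NK}{\gamma\sigma^2R^2}\big)^{1/3}\big\}$, then*

$$\Delta^{(R+1)}\le 50\Big(\frac{D^4\gamma\sigma^2}{NKR}\Big)^{1/3}+\frac{192D^2\gamma}{R}.$$

*(b) If $F$ is $\beta$-strongly convex, $\Lambda>0$, and $h=\min\big\{\frac1{96\gamma},\frac{\Lambda}{\beta R}\big\}$, then*

$$\Delta^{(R+1)}\le \frac{48\Lambda\gamma\sigma^2}{\beta^2NKR}+\Delta^{(1)}e^{-\min\{\Lambda,\ \beta R/(96\gamma)\}}.$$

Part (a) is (2) without its middle term. Part (b) with $\Lambda=2\ln R$ gives (3), since the last term equals $\Delta^{(1)}/R^2$ once $R\ge96\gamma\Lambda/\beta$.

### 3.2 FEDRESAVG

Here each client starts from $w_i^{(1)}=w^r$ and updates

$$w_i^{(k+1)}=w_i^{(k)}-\eta\big(g_i^{(k)}-c_i+c\big),\qquad c=\frac1N\sum_{j=1}^Nc_j. \tag{5}$$

The control variates $c_i$ are initially zero. In Option I they stay zero. In Option II, $c_i$ is the average of client $i$'s gradients $g_i^{(k)}$ from the preceding round. The server adds $\frac\alpha N\sum_i(w_i^{(K+1)}-w^r)$ to $w^r$. The control variates cancel in this sum, which gives (4). As in the analysis of [11], we take $\alpha=\sqrt N$.

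**Theorem 2.** *Under Assumptions 1–3, FEDRESAVG with either option, $\eta=h/(\sqrt NK)$ and $\lambda=\eta/\sqrt N$ satisfies the following.*

*(a) If $h$ is the smaller of the value in Theorem 1(a) and $\big(\frac{D\sqrt N}{\gamma GR}\big)^{1/2}$, then*

$$\Delta^{(R+1)}\le 51\Big(\frac{D^4\gamma\sigma^2}{NKR}\Big)^{1/3}+26\sqrt{\frac{D^3\gamma G}{\sqrt NR}}+\frac{192D^2\gamma}{R}.$$

*(b) If $F$ is $\beta$-strongly convex and $h$ is as in Theorem 1(b), then*

$$\Delta^{(R+1)}\le \frac{49\Lambda\gamma\sigma^2}{\beta^2NKR}+\frac{24\Lambda^2\gamma^2G^2}{\beta^3NR^2}+\Delta^{(1)}e^{-\min\{\Lambda,\ \beta R/(96\gamma)\}}.$$

**Remark.** The proof uses Assumption 2 only in the form $\|\nabla_wL_i\|_{L^2}\le G$ at the points queried in Step 2. This matters for (b), because a strongly convex function cannot have a bounded gradient on the whole space. Appendix C also recovers the lower-order terms and the gradient-norm bound given in the appendix of [11].

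## A Auxiliary Lemmas

Assumptions 1 and 3 are in force throughout, and $0<h\le1/(96\gamma)$. All iterates are square integrable, because $\nabla L_i$ grows at most linearly and the noise has bounded variance. For Theorem 1, only the case $\varepsilon=0$ of the next lemma is needed.

**Lemma 1.** *Suppose that $\|w_i^{(k)}-w^r\|_{L^2}\le\varepsilon$ for all $i$ and all $k\le K$ in round $r$. Then*

$$\Delta^{(r+1)}\le\Delta^{(r)}-\frac h2a_r^2+h\nu,\qquad\text{where}\quad \nu=\frac{48\gamma h\sigma^2}{NK}+\frac54\gamma^2\varepsilon^2. \tag{6}$$

*Proof.* Write $z=z^r$, $a=a_r$ and $s=\sigma\sqrt{2/(NK)}$. For $0\le k\le K$, let $z_k$ be the joint parameter after every client has made $k$ updates in Step 1. Let $z_{K+1}=z^{r+1}$, and put

$$m=\max_{0\le k\le K+1}\|z_k-z\|_{L^2}.$$

Each $z-z_k$ is $\lambda=h/(NK)$ times a sum of sampled partial gradients, padded with zeros, with at most $NK$ from each step. Split every summand into three parts: the exact partial gradient at $z$, the change in that exact gradient between $z$ and the query point, and the sampling noise. Collecting these parts gives

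$$z-z_k=h(d_k+b_k+\xi_k).$$

- **Gradient.** We have $d_k=\frac kK(0,\nabla_{\theta_1}F(z),\dots,\nabla_{\theta_N}F(z))$ for $k\le K$, and $d_{K+1}=\nabla F(z)$. Hence $\|d_k\|_{L^2}\le a$.
- **Change.** The local parameter in every query is a block of some $z_j$. By Assumption 1, each change has $L^2$ norm at most $\gamma m$ in Step 1 and at most $\gamma(m+\varepsilon)$ in Step 2. Hence $\|b_k\|_{L^2}\le\gamma(2m+\varepsilon)$.
- **Noise.** Order the mini-batches by time, breaking ties by client. Given the earlier mini-batches, each noise term has mean zero and second moment at most $\sigma^2$. These terms are therefore orthogonal in $L^2$ to each other and to $\nabla F(z)$. Hence $\|\xi_k\|_{L^2}\le s$ and $\mathbb E\langle\nabla F(z),\xi_k\rangle=0$.

Put $A=a+s+\gamma\varepsilon$. The triangle inequality gives $m\le hA+2\gamma hm\le hA+m/2$, so

$$m\le2hA.$$

Now apply (1) once, from $z$ to $z_{K+1}$, and use Cauchy–Schwarz:

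$$\Delta^{(r+1)}-\Delta^{(r)}\le-ha^2+h\gamma a(2m+\varepsilon)+\gamma m^2\le h\big(-a^2+\gamma\varepsilon a+8\gamma hA^2\big).$$

We have $\gamma\varepsilon a\le a^2/4+\gamma^2\varepsilon^2$. Since $24\gamma h\le1/4$, we also have

$$8\gamma hA^2\le24\gamma h(a^2+s^2+\gamma^2\varepsilon^2)\le \frac{a^2}4+24\gamma hs^2+\frac{\gamma^2\varepsilon^2}4.$$

Substituting these two bounds proves (6). □

**Lemma 2.** *Suppose that the inequality in (6) holds for $r=1,\dots,R$ with a common value $\nu\ge0$. Then*

$$\Delta^{(R+1)}\le\frac{2D^2}{hR}+Rh\nu. \tag{7}$$

*If $F$ is $\beta$-strongly convex, then*

$$\Delta^{(R+1)}\le e^{-\beta hR}\Delta^{(1)}+\frac\nu\beta. \tag{8}$$

*Proof.* Convexity gives $\Delta^{(r)}\le\mathbb E\langle\nabla F(z^r),z^r-z^*\rangle\le Da_r$. By the AM–GM inequality,

$$\frac{2}{r+1}\Delta^{(r)}\le\frac h2a_r^2+\frac{2D^2}{h(r+1)^2}.$$

Add this to (6) and multiply by $r(r+1)$ to obtain

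$$r(r+1)\Delta^{(r+1)}\le(r-1)r\,\Delta^{(r)}+\frac{2D^2}h+R(R+1)h\nu.$$

Summing over $r\le R$ and dividing by $R(R+1)$ gives (7).

Under strong convexity,

$$F(z)-F(z^*)\le\langle\nabla F(z),z-z^*\rangle-\frac\beta2\|z-z^*\|^2\le\frac{\|\nabla F(z)\|^2}{2\beta}.$$

Thus (6) gives $\Delta^{(r+1)}\le(1-\beta h)\Delta^{(r)}+h\nu$. By (1) we have $\beta\le2\gamma$, so $\beta h<1$. Summing the geometric series gives (8). □

## B Analysis for FEDRESSGD

*Proof of Theorem 1.* Lemma 1 applies with $\varepsilon=0$, so $\nu=48\gamma h\sigma^2/(NK)$. Write $T=\big(\frac{D^4\gamma\sigma^2}{NKR}\big)^{1/3}$. For the step size in (a), the two terms of (7) satisfy

$$\frac{2D^2}{hR}\le\frac{192D^2\gamma}{R}+2T,\qquad Rh\nu\le48T.$$

This proves (a). Part (b) is (8) with the stated $h$. □

## C Analysis for FEDRESAVG

*Proof of Theorem 2.* Put $\bar G=G+\sigma/\sqrt K$. By Assumption 2 and the orthogonality of the noise terms, in every round and for every $k\le K$,

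$$\Big\|\sum_{j=1}^kg_i^{(j)}\Big\|_{L^2}\le KG+\sqrt K\sigma=K\bar G.$$

Under either option, $c_i$ and $c$ therefore have $L^2$ norm at most $\bar G$. Summing (5) shows that Lemma 1 applies with

$$\varepsilon=3\eta K\bar G=3h\bar G/\sqrt N.$$

Then $\frac54\gamma^2\varepsilon^2\le24\gamma^2h^2(G^2+\sigma^2/K)/N$. Since $24\gamma h\le1$, the inequality in (6) holds in every round with

$$\nu=\frac{49\gamma h\sigma^2}{NK}+\frac{24\gamma^2h^2G^2}{N}. \tag{9}$$

Let $T$ be as in Appendix B and let $U=\big(\frac{D^3\gamma G}{\sqrt NR}\big)^{1/2}$. For the step size in (a),

$$\frac{2D^2}{hR}\le\frac{192D^2\gamma}{R}+2T+2U,\qquad Rh\nu\le49T+24U.$$

Now (7) proves (a). Substituting (9) into (8) proves (b). □

**The refinements in the appendix of [11].** The detailed convex bound there contains $T$, $U$ and the term $(D^8G^2\gamma^3/R^3)^{1/5}$, but not $D^2\gamma/R$. Theorem 2(a) implies this form as well. Assumption 2 gives $\|\nabla F\|\le G$, so $\Delta^{(R+1)}\le GD$, and

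$$\min\Big\{GD,\frac{D^2\gamma}R\Big\}\le(GD)^{2/5}\Big(\frac{D^2\gamma}R\Big)^{3/5}=\Big(\frac{D^8G^2\gamma^3}{R^3}\Big)^{1/5}.$$

The detailed strongly convex bound follows from Theorem 2(b) with $\Lambda=2\ln R$, for every $R\ge2$ at which the step size chosen in [11] meets the constraint $h\le1/(96\gamma)$ imposed there.

Finally, summing (6) gives $\frac1R\sum_{r\le R}a_r^2\le\frac{2\Delta^{(1)}}{hR}+2\nu$. Take $\nu$ from (9) and

$$h=\min\Big\{\frac1{96\gamma},\Big(\frac{\Delta^{(1)}NK}{\gamma\sigma^2R}\Big)^{1/2},\Big(\frac{\Delta^{(1)}N}{\gamma^2G^2R}\Big)^{1/3}\Big\}.$$

This yields

$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(z^r)\|^2=\mathcal O\left(\sqrt{\frac{\gamma\sigma^2\Delta^{(1)}}{NKR}}+\Big(\frac{\gamma G\Delta^{(1)}}{\sqrt NR}\Big)^{2/3}+\frac{\gamma\Delta^{(1)}}R\right),$$

which implies the gradient-norm bound in Theorem 3 of [11].
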